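# Linear convergence of a partial inexact proximal point method for randomly perturbed separable convex programming

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chen, Li and Zhang proved that their partial inexact proximal point method for separable convex programs and monotone structured variational inequalities is Fejér monotone. We show that it is a strict contraction from the first iteration, with an explicit factor, for most values of the linear cost and the right-hand side. The mappings are only assumed monotone, with the linearized one Lipschitz continuous and the other subproblem solved exactly. Let the two data vectors in $\mathbf R^m$ carry Gaussian noise of standard deviation $\sigma$. We prove that the KKT error bound constant on a ball of radius $\rho$ exceeds $t$ with probability $O(\rho\sqrt m/(\sigma t))$, and that this order is optimal. An accelerated variant reaches KKT residual $\varepsilon$ in $O(1/\varepsilon)$ steps whenever a KKT point exists. Over the perturbed instances with a KKT point within distance $R$ of the start, it takes $O((1+R\sqrt m/\sigma)\ln^2(2R/\varepsilon))$ steps in expectation, for a fixed Lipschitz constant.

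**Keywords:** Convex programming; Structured variational inequality; Proximal point method; Error bound; Smoothed analysis

(2010 MSC 65K10, 90C25, 90C33)

## 1 Introduction

We are concerned with the separable convex program

$$\min\ \theta_1(x)+\theta_2(y)-c^Ty,\quad \text{s.t. } Ax-y=b,\ x\in X,\ y\in Y,\tag{1}$$

where $X\subset\mathbf R^n$ and $Y\subset \mathbf R^m$ are nonempty closed convex sets and $A\in\mathbf R^{m\times n}$. The vectors $c$ and $b$ could be absorbed into $\theta_2$ and $Y$. We display them because we study the dependence on the data $\omega=(c,b)\in\mathbf R^{2m}$.

Let $f$ and $g$ be the gradients of $\theta_1$ and $\theta_2$. With a multiplier $\lambda$, the KKT conditions form a structured variational inequality: find $(x,y,\lambda)\in X\times Y\times\mathbf R^m$ such that

$$\begin{cases}(x'-x)^T(f(x)-A^T\lambda)\ge0,&\forall x'\in X,\\ (y'-y)^T(g(y)-c+\lambda)\ge0,&\forall y'\in Y,\\ Ax-y=b.\end{cases}\tag{2}$$

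Below, $f$ and $g$ may be monotone mappings that are not gradients. We write $v=(y,\lambda)$, and $V^*(\omega)$ for the set of $v$-components of the solutions of (2).

The alternating direction method [2] solves two subproblems per iteration. He, Liao and Yuan [3] replaced both by projections followed by a correction. Chen, Li and Zhang [1] kept the $x$-subproblem exact and used the update order of [4]. Their main result, Theorem 4.4 of [1], bounds the new iterate in terms of the predictor $\tilde v^k$:

$$\|v^{k+1}-v^*\|^2\le\|v^k-v^*\|^2-\gamma(2-\gamma)\alpha^*\delta_1\|v^k-\tilde v^k\|^2,\quad\forall v^*\in V^*,\tag{3}$$

where $\gamma$, $\alpha^*$ and $\delta_1$ are step and algorithm parameters. This gives convergence, but no rate for $\|v^k-v^*\|$.

Three kinds of rates are known for related methods.

* *Worst-case rates.* Anchored methods have KKT residual $O(1/k)$ [5, 6]. This is the optimal dimension-free order for nonexpansive mappings [7].
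* *Linear rates under regularity.* These need strong convexity and smoothness [8], an error bound [9, 10], or strict complementarity in semidefinite programming [11]. The error bound constant is usually unknown. Mignot's differentiability theorem [12] implies that it is finite for almost all data, but does not estimate it.
* *Linear rates for random data.* The closest work is that of Anagnostides and Sandholm [13]. They proved polynomial smoothed complexity, in the sense of [14], for gradient methods on matrix games with perturbed payoff matrices. Xiong [15] treated a restarted primal-dual method on random linear programs. Both results concern polyhedral problems.

We obtain a quantitative result for all problems (2) that satisfy Assumptions 1 and 2 below. The sets need not be polyhedral or semialgebraic, and the mappings need not be differentiable or strongly monotone. Only $\omega$ is perturbed, so our model differs from those of [13, 15].

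(i) For Gaussian $\omega$ with covariance $\sigma^2I$, the error bound constant on a ball of radius $\rho$ exceeds $t$ with probability at most $10^6W_\rho/(\sigma t)$. Here $W_\rho\le\rho\sqrt{2m}$ is a Gaussian width (Theorem 4.4). The bound is optimal up to the numerical factor (Example 5.1).

(ii) For the unchanged method of [1], inequality (3) improves to $\|v^{k+1}-v^*\|\le q\|v^k-v^*\|$ for all $k\ge0$. Outside an event of probability $p$, every instance with a KKT point within distance $R$ of the start has $1/(1-q)=O((1+R\sqrt m/(\sigma p))^2)$, for fixed algorithm parameters (Theorem 4.5).

(iii) An accelerated variant keeps Fejér monotonicity of its outer iterates and the $O(1/\varepsilon)$ bound on every solvable instance. On the perturbed instances in (ii), its expected cost is polylogarithmic in $1/\varepsilon$ (Theorem 4.6).

The linear rate in (ii) cannot hold for all data (Example 5.2). Cutting plane methods [16] have logarithmic dependence on the accuracy without any perturbation, but they store and update matrices. The methods here store a fixed number of vectors outside the $x$-subproblem.

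The proof of (i) uses Minty's parametrization together with the area formula, as in Alberti and Ambrosio [17]. Maximal functions of the Ornstein–Uhlenbeck semigroup were used for dimension-free Lipschitz estimates in [18]. The step that is new, to our knowledge, is that a single contracted pair of points forces a definite local loss of Gaussian volume. Deriving linear rates from an error bound is classical [9].

Section 2 collects the assumptions and tools, and Section 3 states the two methods. Section 4 contains the proofs. Examples are given in Section 5 and conclusions in Section 6.

## 2 Preliminaries

Norms are Euclidean. We write $P_Y$ for the projection onto $Y$, and $N_X,N_Y$ for normal cones. Two assumptions are used throughout.

**Assumption 1** The projection $P_Y$ is available. For every $\beta>0$ and $a\in\mathbf R^m$, one can find $x\in X$ with

$$A^T(a-\beta Ax)\in f(x)+N_X(x).\tag{4}$$

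**Assumption 2** The mapping $f$ is monotone on $X$. The mapping $g$ is monotone on $Y$ and $L$-Lipschitz continuous on $\mathbf R^m$.

Problem (4) is the exact subproblem of [1]. If $g$ is given only on $Y$, it can be replaced by $g\circ P_Y$. We do not assume that (2) is solvable for every $\omega$.

**Lemma 2.1** ([19, Chapter 12]) A monotone operator $S$ on $\mathbf R^N$ is maximal if and only if $I+S$ is onto. In that case:

(i) $(I+S)^{-1}$ is nonexpansive, $S$ has a closed graph and convex values, and $S^{-1}$ is maximal monotone;

(ii) if $\operatorname{dom}S$ meets an open ball $B$, then $S+N_{\overline B}$ is maximal monotone and onto.

Define

$$\Psi(\lambda)=\{Ax: x\in X,\ A^T\lambda\in f(x)+N_X(x)\},$$

$$T(y,\lambda)=\big(g(y)+\lambda+N_Y(y)\big)\times\big(\Psi(\lambda)-y\big).$$

The operator $\Psi$ is monotone, and it is maximal by Assumption 1. The operator $g+N_Y$ is also maximal monotone [19, Chapter 12]. Hence $T$, which is their product plus a skew linear map, is maximal monotone. We have $V^*(\omega)=T^{-1}(\omega)$.

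A vector $d\in T(v)-\omega$ is a *KKT residual*: its two blocks are the errors in the last two lines of (2), while the first line holds exactly.

Fix a starting point $v^0$ independent of $\omega$, and let $B_\rho$ be the open ball of radius $\rho$ around it. The *error bound constant* $H_\rho(\omega)\in[0,\infty]$ is the least $t\ge 0$ such that

$$\|v-v^*\|\le t\|d\|\quad\text{for all } v^*\in V^*(\omega)\cap B_\rho,\ v\in B_\rho,\ d\in T(v)-\omega.\tag{5}$$

The set $\{H_\rho>t\}$ is a projection of a $\sigma$-compact set, so it is Borel. For a standard Gaussian vector $G$, put

$$W_\rho=\mathbb E\sup\{|G^T(v-v^0)|:v\in\operatorname{dom}T\cap\overline{B_\rho}\}\le\rho\sqrt{2m},$$

with $W_\rho=0$ if the set is empty. If $\operatorname{dom}T$ lies in the convex hull of $M$ points within distance $\rho_1$ of $v^0$, then also $W_\rho\le\rho_1\sqrt{2\ln(2M)}$.

**Lemma 2.2** Let $J:\mathbf R^N\to\mathbf R^N$ be nonexpansive with convex fibres. Then $\Lambda=|\det\nabla J|$ exists and lies in $[0,1]$ almost everywhere. For every Borel set $E$ and Borel function $\psi\ge0$,

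$$\int_E\psi(Jw)\Lambda(w)\,dw=\int_{J(E)}\psi(\zeta)\,d\zeta.\tag{6}$$

**Proof** By Rademacher's theorem and the area formula [20], the left side equals $\int\psi(\zeta)\,\#(E\cap J^{-1}(\zeta))\,d\zeta$. Taking $\psi=1$ and balls $E$ shows that almost every fibre is locally finite. A convex locally finite set has at most one point. ∎

Let $\nu$ denote the standard Gaussian measure on $\mathbf R^N$, and also its density. For $q\in(0,1)$, let $\Pi_q(z,\cdot)$ be the density of $\mathcal N(qz,(1-q^2)I)$, and put $\Pi_qF(z)=\int F(w)\Pi_q(z,w)\,dw$.

**Lemma 2.3** (i) If $h$ is $r$-Lipschitz continuous, then $\int e^h d\nu\le\exp(\int h\,d\nu+r^2/2)$.

(ii) If $F\ge0$ is bounded and measurable, then $\int(\sup_q\Pi_qF)^2d\nu\le4\int F^2d\nu$.

**Proof** Part (i) is Gaussian concentration [21, Theorem 5.5]. Part (ii) is the Rota–Stein inequality [22], whose proof we recall.

Let $(Z_s)$ be the stationary Ornstein–Uhlenbeck process. By reversibility, $M_s=\Pi_{e^{-s}}F(Z_s)$ equals $\mathbb E[F(Z_0)\mid Z_{s'},\,s'\ge s]$, so it is a reverse martingale. Moreover, $\Pi_{e^{-2s}}F(Z_0)=\mathbb E[M_s\mid Z_0]$. Apply Jensen's inequality and Doob's $L^2$ inequality over rational $s$, and use continuity in $s$. ∎

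## 3 Methods for solving (2)

The first method is that of [1], written with the data $(c,b)$.

**Algorithm 3.1**

Step 0. Choose $v^0$, $\beta>0$, $\theta\in(0,1)$ and $\gamma\in(0,2)$. Set $k=0$.

Step 1. Let $\tilde x^k$ solve (4) with $a=\lambda^k+\beta(y^k+b)$. Set $\tilde\lambda^k=\lambda^k-\beta(A\tilde x^k-y^k-b)$.

Step 2. Set $\tilde y^k=P_Y\{y^k-s_k^{-1}[g(y^k)-c+2\tilde\lambda^k-\lambda^k]\}$, where $s_k$ is such that

$$\xi^k:=g(y^k)-g(\tilde y^k)+\beta(y^k-\tilde y^k)\quad\text{satisfies}\quad\|\xi^k\|\le\theta s_k\|y^k-\tilde y^k\|.$$

Step 3. If $\tilde v^k=v^k$, stop. Otherwise set

$$d^k=\begin{bmatrix}(s_k+\beta)I&I\\ I&\beta^{-1}I\end{bmatrix}(v^k-\tilde v^k)-\begin{bmatrix}\xi^k\\0\end{bmatrix},\qquad\varphi_k=(v^k-\tilde v^k)^Td^k.$$

Step 4. Set $v^{k+1}=v^k-\gamma\varphi_k\|d^k\|^{-2}d^k$, increase $k$ and return to Step 1.

Every $s_k\ge(L+\beta)/\theta$ passes the test in Step 2. We therefore take $s_k$ in a fixed interval $[\underline s,\overline s]\subset(0,\infty)$, as backtracking does. Put

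$$\delta=\lambda_{\min}\begin{bmatrix}(1-\theta)\underline s+\beta&1\\1&\beta^{-1}\end{bmatrix}>0,\qquad\mu=(1+\theta)\overline s+\beta+\beta^{-1}.$$

The second method computes its predictor by the fast extragradient iteration [23, 24] and corrects it as in the hybrid proximal extragradient method [25]. Its adaptive rule is in the spirit of restart schemes [7, 26].

Let $\eta=1/(L+2)$ and $\mathcal B(y,\lambda)=N_Y(y)\times\Psi(\lambda)$. Then $(I+\eta\mathcal B)^{-1}(y,a)=(P_Yy,\ a-\eta Ax)$, where $x$ solves (4) with $\beta=\eta$.

**Algorithm 3.2**

Step 0. Choose $v^0$. Set $\kappa_0=\kappa_1=1$ and $k=0$.

Step 1. For $z=(y,\lambda)$ let $Q(z)=(g(y)-c+\lambda,\,-y-b)+\kappa_k(z-v^k)$. Starting from $z_0=v^k$ and $e_0=0$, compute for $j=0,1,\dots$

$$\begin{aligned}\bar z_j&=\frac{jz_j+v^k}{j+1},\qquad \hat z_j=\bar z_j-\frac{j\eta}{j+1}e_j,\\ z_{j+1}&=(I+\eta\mathcal B)^{-1}(\bar z_j-\eta Q(\hat z_j)),\\ e_{j+1}&=\eta^{-1}(\bar z_j-z_{j+1})-Q(\hat z_j)+Q(z_{j+1}).\end{aligned}$$

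Leave this loop at the first $j\ge1$ with $\|e_j\|\le0.1\,\kappa_k\|z_j-v^k\|$.

Step 2. Set $\tilde v^k=z_j$, $d^k=e_j-\kappa_k(z_j-v^k)$ and $\Delta_k=\|v^k-\tilde v^k\|$. If $\Delta_k=0$, stop.

Step 3. Set $v^{k+1}=v^k-d^k/\kappa_k$.

Step 4. If $k\ge1$, set $\kappa_{k+1}=\kappa_k$ when $\Delta_k\le\Delta_{k-1}/2$, and $\kappa_{k+1}=\kappa_k/2$ otherwise. Increase $k$ and return to Step 1.

One *inner step* costs one subproblem (4), one projection and two values of $g$. Neither method uses $\sigma$, $H_\rho$ or the distance to a solution.

## 4 Convergence

If either method stops, then $d^k=0$ and $v^k\in V^*(\omega)$, by the inclusions proved below. We disregard this case. The first lemma makes the estimates of [1] uniform in $k$.

**Lemma 4.1** For Algorithm 3.1, we have $d^k\in T(\tilde v^k)-\omega$ and $\|d^k\|\le\mu\|v^k-\tilde v^k\|$. For every $v^*\in V^*(\omega)$,

$$\|v^k-\tilde v^k\|\le\frac\mu\delta\|v^k-v^*\|,\tag{7}$$

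$$\|v^{k+1}-v^*\|^2\le\|v^k-v^*\|^2-\gamma(2-\gamma)\frac{\delta^2}{\mu^2}\|v^k-\tilde v^k\|^2.\tag{8}$$

**Proof** Step 1 gives $A\tilde x^k\in\Psi(\tilde\lambda^k)$, and the second block of $d^k$ equals $A\tilde x^k-\tilde y^k-b$. The projection in Step 2 gives

$$s_k(y^k-\tilde y^k)-g(y^k)+c-2\tilde\lambda^k+\lambda^k\in N_Y(\tilde y^k).$$

Adding $g(\tilde y^k)-c+\tilde\lambda^k$ to the left side produces the first block of $d^k$. This proves the inclusion.

The bound on $\xi^k$ gives $\|d^k\|\le\mu\|v^k-\tilde v^k\|$ and $\varphi_k\ge\delta\|v^k-\tilde v^k\|^2$. Hence

$$\varphi_k/\|d^k\|\ge(\delta/\mu)\|v^k-\tilde v^k\|.$$

By monotonicity, $(v^k-v^*)^Td^k\ge\varphi_k$, which yields (7). Expanding $\|v^{k+1}-v^*\|^2$ shows that the squared distance decreases by at least $\gamma(2-\gamma)\varphi_k^2/\|d^k\|^2$, which yields (8). ∎

**Lemma 4.2** Step 1 of Algorithm 3.2 takes at most $21(L+2)/\kappa_k$ inner steps. Moreover,

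$$d^k\in T(\tilde v^k)-\omega,\qquad\|d^k\|\le1.1\kappa_k\Delta_k,\qquad\|v^{k+1}-\tilde v^k\|\le0.1\Delta_k.\tag{9}$$

**Proof** The mapping $Q$ is $\eta^{-1}$-Lipschitz continuous. The operator $\mathcal B+Q=T-\omega+\kappa_k(\cdot-v^k)$ is monotone, and $e_j\in(\mathcal B+Q)(z_j)$ for $j\ge1$. Write $v=v^k$ and put

$$p_j=je_j,\qquad\chi=(j+1)(Q(\hat z_j)-Q(z_{j+1})),\qquad U_j=\tfrac\eta2\|p_j\|^2+p_j^T(z_j-v).$$

The recursion gives

$$j(z_{j+1}-z_j)=-(z_{j+1}-v)-\eta(p_{j+1}+\chi),$$

$$(j+1)(z_{j+1}-z_j)=-(z_j-v)-\eta(p_{j+1}+\chi),$$

$$(j+1)(\hat z_j-z_{j+1})=\eta(p_{j+1}-p_j+\chi).$$

The last identity implies $\|\chi\|\le\|p_{j+1}-p_j+\chi\|$. Insert the first two into $j(j+1)(e_{j+1}-e_j)^T(z_{j+1}-z_j)\ge0$, which also holds for $j=0$. We obtain

$$p_{j+1}^T(z_{j+1}-v)-p_j^T(z_j-v)\le-\eta(p_{j+1}-p_j)^T(p_{j+1}+\chi).$$

Therefore

$$U_{j+1}-U_j\le\tfrac\eta2\big(\|\chi\|^2-\|p_{j+1}-p_j+\chi\|^2\big)\le0.$$

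Since $U_0=0$, we get $\|e_j\|\le2\|z_j-v\|/(j\eta)$. So the loop ends by $j=\lceil20/(\eta\kappa_k)\rceil$. Finally, (9) follows from the exit test and the identity $v^{k+1}=\tilde v^k-e_j/\kappa_k$. ∎

The next lemma is the main estimate.

**Lemma 4.3** Let $U$ be maximal monotone on $\mathbf R^N$, with full domain and bounded range $K$. Put $h(z)=\sup_{u\in K}|u^Tz|$, and suppose that $W:=\int h\,d\nu\le0.01$. Let $\mathcal Z$ be the set of $\zeta$ for which there exist $\zeta'$, $u\in U(\zeta)$ and $u'\in U(\zeta')$ with $\|u-u'\|>3\|\zeta-\zeta'\|$. Then

$$\nu(\mathcal Z)\le3\cdot10^5\,W.$$

**Proof** The map $J=(I+U)^{-1}$ is nonexpansive and onto. Its fibres $\zeta+U(\zeta)$ are convex, and $z-Jz\in K$ for all $z$.

Let $r=\sup_{u\in K}\|u\|$. Since $\int|u^Tz|\,d\nu(z)=\sqrt{2/\pi}\,\|u\|$, we have $r\le1.26W$. Define

$$\ell(z)=\tfrac12\big|\|Jz\|^2-\|z\|^2\big|\le h(z)+\tfrac12r^2.$$

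Then $\nu(Jz)\le e^{\ell(z)}\nu(z)$. As $h$ is $r$-Lipschitz continuous, Lemma 2.3(i) gives

$$\int(e^\ell-1)\,d\nu\le e^{W+r^2}-1\le2W.\tag{10}$$

*Step 1: the total loss of volume is small.* With $\Lambda$ as in Lemma 2.2, put $F=1-e^{-\ell}\Lambda\in[0,1]$. By (6),

$$1=\int\nu(Jw)\Lambda(w)\,dw\le\int e^\ell\Lambda\,d\nu.$$

Using $1-e^{-\ell}\le e^\ell-1$ and (10), we obtain

$$\int F\,d\nu\le\int(e^\ell-e^{-\ell})\Lambda\,d\nu\le4W.\tag{11}$$

*Step 2: one contracted pair forces a local loss of volume.* Consider the open set

$$E=\{z:\ \|Jz-Jz'\|<\tfrac12\|z-z'\|\text{ for some }z'\}.$$

We claim that

$$z\in E,\quad h(z)\le0.01\quad\Longrightarrow\quad\sup_q\Pi_qF(z)\ge1/134.\tag{12}$$

Take such a $z$ and a corresponding $z'$. From $\|z-z'\|\le\|Jz-Jz'\|+2r$ we get $\|z-z'\|<4r$. Hence

$$\max\{\ell(z),\ell(z')\}\le0.01+4.5r^2\le0.011.$$

Choose $q\in(0,1)$ with $q\|z-z'\|=\sqrt{1-q^2}$. For all $a,w\in\mathbf R^N$,

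$$\frac{\|w-qa\|^2}{2(1-q^2)}=\frac{q\|w-a\|^2}{2(1-q^2)}+\frac{\|w\|^2-q\|a\|^2}{2(1+q)}.$$

Since $\|Jw-Ja\|\le\|w-a\|$, this identity implies

$$\Pi_q(Ja,Jw)\ge e^{-\ell(a)-\ell(w)}\,\Pi_q(a,w).\tag{13}$$

Put

$$\psi_0=\max\{\Pi_q(z,\cdot),\Pi_q(z',\cdot)\},\qquad\psi_1=\max\{\Pi_q(Jz,\cdot),\Pi_q(Jz',\cdot)\}.$$

For two Gaussian densities with covariance $s^2I$ and means at distance $\vartheta s$, the integral of the maximum is $2\Phi(\vartheta/2)$, where $\Phi$ is the standard normal distribution function. Here $\vartheta=1$ for $\psi_0$ and $\vartheta<1/2$ for $\psi_1$. Thus

$$\int\psi_0=2\Phi(1/2)>1.382,\qquad\int\psi_1\le2\Phi(1/4)<1.198.$$

By (6) and (13),

$$\int\psi_1=\int\psi_1(Jw)\Lambda(w)\,dw\ge e^{-0.011}\int\psi_0\,(1-F).$$

Consequently $\int\psi_0F>1.382-1.198\,e^{0.011}>1/6$.

A Gaussian integration gives $\int\Pi_q(z',w)^2/\Pi_q(z,w)\,dw=e^{\vartheta^2}=e$. The Cauchy–Schwarz inequality and $F^2\le F$ now yield

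$$\frac1{36}\le\int F^2(w)\Pi_q(z,w)\,dw\cdot\int\frac{\psi_0(w)^2}{\Pi_q(z,w)}\,dw\le(1+e)\,\Pi_qF(z).$$

This proves (12).

*Step 3: conclusion.* Markov's inequality gives $\nu\{h>0.01\}\le100W$. Combining (12), Lemma 2.3(ii) and (11), we get

$$\nu(E)\le100W+4\cdot134^2\int F^2d\nu\le(100+16\cdot134^2)\,W.$$

Let $\zeta\in\mathcal Z$, and put $z=\zeta+u$ and $z'=\zeta'+u'$. Then $Jz=\zeta$, $Jz'=\zeta'$ and $\|z-z'\|>2\|\zeta-\zeta'\|$. So $\mathcal Z\subset J(E)$. By (6) and (10),

$$\nu(J(E))=\int_E\nu(Jw)\Lambda(w)\,dw\le\int_Ee^\ell d\nu\le\nu(E)+2W\le3\cdot10^5\,W.\qquad∎$$

**Theorem 4.4** Suppose that Assumptions 1 and 2 hold, and let $\omega\sim\mathcal N(\bar\omega,\sigma^2I)$ with any $\bar\omega$ and $\sigma>0$. Then, for all $\rho,t>0$,

$$\mathbb P\{H_\rho(\omega)>t\}\le\frac{10^6\,W_\rho}{\sigma t}\le\frac{10^6\rho\sqrt{2m}}{\sigma t}.\tag{14}$$

**Proof** If $\operatorname{dom}T$ misses $B_\rho$, then $H_\rho=0$. Otherwise $S=T+N_{\overline{B_\rho}}$ is maximal monotone and onto by Lemma 2.1, and it agrees with $T$ on $B_\rho$. The operator

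$$U(\zeta)=\frac3{\sigma t}\big(S^{-1}(\bar\omega+\sigma\zeta)-v^0\big)$$

is maximal monotone with full domain and bounded range. Its width $W$ is at most $3W_\rho/(\sigma t)$. We may assume that $3W_\rho/(\sigma t)\le0.01$, since otherwise (14) is trivial.

If $H_\rho(\omega)>t$, there are $v^*\in S^{-1}(\omega)$ and $v\in S^{-1}(\omega+d)$ with $\|v-v^*\|>t\|d\|$. This says that $(\omega-\bar\omega)/\sigma\in\mathcal Z$. Now apply Lemma 4.3. ∎

We can now strengthen (3).

**Theorem 4.5** Suppose that Assumptions 1 and 2 hold. Let $\{v^k\}$ be generated by Algorithm 3.1 with $s_k\in[\underline s,\overline s]$.

(i) Let $\omega\sim\mathcal N(\bar\omega,\sigma^2I)$, $R>0$ and $p\in(0,1)$. Put

$$\rho=(3+\mu/\delta)R,\qquad H=\frac{10^6\,W_\rho}{\sigma p}\le\frac{10^6\rho\sqrt{2m}}{\sigma p}.$$

Outside an event of probability at most $p$, the following holds. If $\operatorname{dist}(v^0,V^*(\omega))\le R$, then $V^*(\omega)$ is a single point $v^*$, and for every $k\ge0$,

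$$\|v^{k+1}-v^*\|^2\le\left(1-\frac{\gamma(2-\gamma)\delta^2}{\mu^2(1+\mu H)^2}\right)\|v^k-v^*\|^2.\tag{15}$$

(ii) For Lebesgue almost every $\omega$ with $V^*(\omega)\ne\emptyset$, and for every starting point, (15) holds with some finite $H$.

**Proof** (i) By Theorem 4.4, $H_\rho(\omega)\le H$ outside an event of probability at most $p$. Take $v^*\in V^*(\omega)$ with $\|v^0-v^*\|\le R$. Setting $d=0$ in (5) shows that $v^*$ is the only solution in $B_\rho$. Since $V^*(\omega)$ is convex, it is the only solution.

By (8), $\|v^k-v^*\|\le R$. By (7), $\|\tilde v^k-v^0\|\le(2+\mu/\delta)R<\rho$. So (5) applies to $\tilde v^k$ and $d^k$, and

$$\|v^k-v^*\|\le\|v^k-\tilde v^k\|+H\|d^k\|\le(1+\mu H)\|v^k-\tilde v^k\|.$$

Substituting this into (8) gives (15).

(ii) Fix one centre for the balls $B_\rho$. By (14), for almost every $\omega$ the constant $H_\rho(\omega)$ is finite for all integers $\rho$. From any starting point, $v^*$ and all the predictors lie in one such ball, by (7) and (8). The argument of (i) then applies. ∎

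For Algorithm 3.2, let $N_\varepsilon$ be the total number of inner steps until $\|d^k\|\le\varepsilon$ first holds. Below, $C$ denotes absolute constants.

**Theorem 4.6** Suppose that Assumptions 1 and 2 hold, and let $0<\varepsilon\le R$. Put $\mathcal E=\{\omega:\operatorname{dist}(v^0,V^*(\omega))\le R\}$.

(i) For every $\omega\in\mathcal E$, the iterates of Algorithm 3.2 converge to a point of $V^*(\omega)$, and

$$\|v^{k+1}-v^*\|^2\le\|v^k-v^*\|^2-0.99\|v^k-\tilde v^k\|^2,\quad\forall v^*\in V^*(\omega),\tag{16}$$

$$N_\varepsilon\le C(L+2)\min\Big\{\frac R\varepsilon,\ \big(1+H_{4R}(\omega)\big)\ln\frac{2R}\varepsilon\Big\}.\tag{17}$$

(ii) Let $\omega\sim\mathcal N(\bar\omega,\sigma^2I)$ and $p\in(0,1)$. Outside an event of probability at most $p$, every $\omega\in\mathcal E$ satisfies

$$N_\varepsilon\le C(L+2)\Big(1+\frac{W_{4R}}{\sigma p}\Big)\ln\frac{2R}\varepsilon.$$

Moreover,

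$$\mathbb E\big[N_\varepsilon\mathbf 1_{\mathcal E}\big]\le C(L+2)\Big(1+\frac{W_{4R}}\sigma\Big)\ln^2\frac{2R}\varepsilon,\qquad\text{where } W_{4R}\le4R\sqrt{2m}.$$

**Proof** (i) Step 3 gives the identity

$$\|v^{k+1}-v^*\|^2=\|v^k-v^*\|^2-\frac2{\kappa_k}(\tilde v^k-v^*)^Td^k+\|v^{k+1}-\tilde v^k\|^2-\Delta_k^2.$$

Monotonicity and (9) yield (16). Hence $\{v^k\}$ is bounded, $\Delta_k\to0$ and $d^k\to0$. The graph of $T$ is closed, so every cluster point is in $V^*(\omega)$. Applying (16) to a cluster point proves convergence.

Now take $v^*$ with $\|v^0-v^*\|\le R$. By (16),

$$\Delta_k\le1.01\|v^k-v^*\|\le1.01R.$$

Thus $\tilde v^k\in B_{4R}$ and $\|d^k\|\le2\kappa_kR$. Let $k_\varepsilon$ be the first index with $\|d^k\|\le\varepsilon$. Let $n_i$ be the number of indices $k\le k_\varepsilon$ with $\kappa_k=2^{-i}$. These indices are consecutive. We make three observations.

*First, $n_i\le2+\log_2^+(2^{1-i}R/\varepsilon)$.* Suppose that $n_i\ge2$, and let $k$ be the next to last of these indices. By Step 4, $\Delta_k\le1.01R\cdot2^{-(n_i-2)}$. As $k<k_\varepsilon$, we get $\varepsilon<\|d^k\|\le2^{1-i}R\cdot2^{-(n_i-2)}$.

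*Second, $n_i>0$ implies $2^i<4R/\varepsilon$.* This is clear for $i=0$. For $i\ge1$, some $k<k_\varepsilon$ has $\kappa_k=2^{1-i}$, so $\varepsilon<2^{2-i}R$.

*Third, $n_i>0$ implies $2^i\le\max\{1,16H\}$, where $H=H_{4R}(\omega)$.* We may assume $H<\infty$. By (5) and (9),

$$\Delta_k\le1.01\big(\|v^k-\tilde v^{k-1}\|+H\|d^{k-1}\|\big)\le1.01(0.1+1.1\kappa_{k-1}H)\Delta_{k-1}.$$

So $\Delta_k\le\Delta_{k-1}/2$ whenever $\kappa_{k-1}H\le1/4$. A halving $\kappa_{k+1}=\kappa_k/2$ therefore requires $\kappa_{k-1}H>1/4$, and then $\kappa_{k+1}\ge\kappa_{k-1}/4>1/(16H)$.

By Lemma 4.2, $N_\varepsilon\le21(L+2)\sum_i2^in_i$. With $I=\lfloor\log_2(4R/\varepsilon)\rfloor$, the first two observations give

$$\sum_i2^in_i\le\sum_{i=0}^I2^i(2+I-i)\le CR/\varepsilon.$$

The first and third give

$$\sum_i2^in_i\le2\max\{1,16H\}\big(2+\log_2(2R/\varepsilon)\big).$$

This proves (17).

(ii) The first statement follows from (14) and (17). For the second, (14) gives

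$$\mathbb E\min\{H_{4R},R/\varepsilon\}\le1+\int_1^{R/\varepsilon}\frac{10^6W_{4R}}{\sigma t}\,dt=1+\frac{10^6W_{4R}}\sigma\ln\frac R\varepsilon.$$

By (17), $N_\varepsilon\le C(L+2)\ln(2R/\varepsilon)\,\big(1+\min\{H_{4R},R/\varepsilon\}\big)$ on $\mathcal E$. Taking expectations completes the proof. ∎

By (5), the predictor returned in Theorem 4.6 is within $H_{4R}(\omega)\,\varepsilon$ of the solution, so the distance is controlled as well as the residual.

The restriction to $\mathcal E$ is needed because a perturbed problem may be infeasible. If $V^*(\bar\omega)$ is nonempty and bounded, then $T^{-1}$ is nonempty-valued and bounded near $\bar\omega$ [19, Chapter 12]. In that case $\mathbb P(\mathcal E)\to1$ as $\sigma\to0$, for a suitable fixed $R$.

## 5 Examples

The examples are analytic; no numerical experiments are reported.

**Example 5.1** *The bound (14) has the optimal order for all $m,\sigma,t$.* Take $n=m$, $A=I$, $X=\mathbf R^m$, $f=g=0$ and $Y=[-a,a]^m$. Let $v^0=0$, $\bar\omega=0$ and $\rho=2a\sqrt m$. Then $\operatorname{dom}T=Y\times\{0\}$ and

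$$W_\rho=am\sqrt{2/\pi}=\rho\sqrt{m/(2\pi)}.$$

Almost surely the solution is $v^*=(a\operatorname{sign}c,0)$. Changing the sign of its $i$-th coordinate gives a point at distance $2a$ that has a KKT residual of norm $|c_i|$. Hence $H_\rho\ge2a/\min_i|c_i|$.

Since $\mathbb P\{|c_i|<\sigma s\}\ge0.68\min\{s,1\}$ for $s>0$, independence gives

$$\mathbb P\{H_\rho>t\}\ge1-\exp\Big(-0.68\min\Big\{1,\frac{2am}{\sigma t}\Big\}\Big)\ge0.4\min\Big\{1,\frac{W_\rho}{\sigma t}\Big\}.$$

**Example 5.2** *The exceptional set cannot be removed, and both data vectors must vary.* Let $m=n=1$, $A=1$ and $X=\mathbf R$.

First take $f=0$, $Y=[-1,1]$, $g(y)=y^3$ on $Y$, and $c=0$. For every $b$ we have $V^*=\{0\}$, and the point $(y,0)$ has the residual $(y^3,0)$. So $H_\rho=\infty$ on every open ball containing $0$. From $(y,0)$ with $y$ small, Algorithm 3.1 moves by at most $2|y|^3/\underline s$. Thus no factor below one is valid for all starting points near the solution.

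Next take $f(x)=x^{1/3}$, $Y=\{0\}$, $g=0$ and $b=0$. For every $c$ we have $V^*=\{0\}$, and $(0,\lambda)$ has the residual $(0,\lambda^3)$. Again $H_\rho=\infty$ on every open ball containing $0$.

**Example 5.3** The test problem of [1] is to find the matrix nearest to a given symmetric matrix $C_0$ in the intersection of the semidefinite cone $S^l_+$ and a box $S_B$. Take $X=S_+^l$, $Y=S_B$, $A=I$ and $\theta_1=\theta_2=\frac14\|\cdot-C_0\|_F^2$.

Then (1) asks for the matrix of $S^l_+\cap(S_B+b)$ nearest to $C_0+c+b/2$. So the perturbation moves the target matrix and translates the box. Here $m=l(l+1)/2$, and Theorem 4.4 gives $H_\rho=O(l\rho/(\sigma p))$ with probability at least $1-p$. No complementarity or nondegeneracy condition has to be checked.

## 6 Conclusions

Under Assumptions 1 and 2, Gaussian noise in the linear cost and the right-hand side gives problem (2) an error bound whose tail has the optimal order. For most data with a KKT point in a given ball, the Fejér inequality of [1] therefore becomes a linear contraction with an explicit factor. An accelerated variant has polylogarithmic expected cost on these instances and keeps the $O(1/\varepsilon)$ bound on every solvable instance.

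Optimality is proved only for the tail estimate (14), whose numerical constant is crude. We have not determined whether the square in (15) or the second logarithm in the expected cost is necessary.

## References

[1] Chen X B, Li G H, Zhang M Y. A partial inexact proximal point method for separable convex programming [J]. J Sichuan Univ: Nat Sci Ed, 2019, 56: 8.

[2] Glowinski R, Marrocco A. Sur l'approximation, par éléments finis d'ordre un, et la résolution, par pénalisation-dualité, d'une classe de problèmes de Dirichlet non linéaires [J]. RAIRO Anal Numér, 1975, 9: 41.

[3] He B S, Liao L Z, Yuan X M. Alternating projection based prediction-correction methods for structured variational inequalities [J]. J Comput Math, 2006, 24: 693.

[4] Cai X J, Gu G Y, He B S, et al. A proximal point algorithm revisit on the alternating direction method of multipliers [J]. Sci China Math, 2013, 56: 2179.

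[5] Sun D F, Yuan Y C, Zhang G J, et al. Accelerating preconditioned ADMM via degenerate proximal point mappings [J]. SIAM J Optim, 2025, 35: 1165.

[6] Zhang N, Liu B Q, Zhang L W. Halpern-accelerated majorized ADMM with optimal non-ergodic convergence under degenerate preconditioning. arXiv:2609.38808, 2026.

[7] Park J, Ryu E K. Exact optimal accelerated complexity for fixed-point iterations [C]. ICML, 2022.

[8] Deng W, Yin W. On the global and linear convergence of the generalized alternating direction method of multipliers [J]. J Sci Comput, 2016, 66: 889.

[9] Rockafellar R T. Monotone operators and the proximal point algorithm [J]. SIAM J Control Optim, 1976, 14: 877.

[10] Han D R, Sun D F, Zhang L W. Linear rate convergence of the alternating direction method of multipliers for convex composite programming [J]. Math Oper Res, 2018, 43: 622.

[11] Kang S, Jiang X, Yang H. Local linear convergence of the alternating direction method of multipliers for semidefinite programming under strict complementarity. arXiv:2503.20142, 2025.

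[12] Mignot F. Contrôle dans les inéquations variationelles elliptiques [J]. J Funct Anal, 1976, 22: 130.

[13] Anagnostides I, Sandholm T. Convergence of log(1/ε) for gradient-based algorithms in zero-sum games without the condition number: a smoothed analysis [C]. NeurIPS, 2024.

[14] Spielman D A, Teng S H. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time [J]. J ACM, 2004, 51: 385.

[15] Xiong Z. High-probability polynomial-time complexity of restarted PDHG for linear programming. arXiv:2501.00728, 2025.

[16] Nemirovski A, Onn S, Rothblum U G. Accuracy certificates for computational problems with convex structure [J]. Math Oper Res, 2010, 35: 52.

[17] Alberti G, Ambrosio L. A geometrical approach to monotone functions in $\mathbf R^n$ [J]. Math Z, 1999, 230: 259.

[18] Ambrosio L, Bruè E, Trevisan D. Lusin type approximation of Sobolev by Lipschitz functions, in Gaussian and RCD(K,∞) spaces [J]. Adv Math, 2018, 339: 426.

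[19] Rockafellar R T, Wets R J B. Variational analysis [M]. Berlin: Springer, 1998.

[20] Evans L C, Gariepy R F. Measure theory and fine properties of functions [M]. Boca Raton: CRC Press, 1992.

[21] Boucheron S, Lugosi G, Massart P. Concentration inequalities [M]. Oxford: Oxford University Press, 2013.

[22] Stein E M. Topics in harmonic analysis related to the Littlewood–Paley theory [M]. Princeton: Princeton University Press, 1970.

[23] Lee S, Kim D. Fast extra gradient methods for smooth structured nonconvex-nonconcave minimax problems [C]. NeurIPS, 2021.

[24] Cai Y, Oikonomou A, Zheng W. Accelerated algorithms for constrained nonconvex-nonconcave min-max optimization and comonotone inclusion [C]. ICML, 2024.

[25] Solodov M V, Svaiter B F. A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator [J]. Set-Valued Anal, 1999, 7: 323.

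[26] Applegate D, Hinder O, Lu H, et al. Faster first-order primal-dual methods for linear programming using restarts and sharpness [J]. Math Program, 2023, 201: 133.
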